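\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\title{On Linear Separability under Linear Compression:\\ A Short Primal Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper revisits a theorem of McVay, Liu and Narayanan: a linearly separable distribution stays separable under any linear map that distorts the inner products on its support by less than the squared margin. The original proof builds a hyperplane from a closest pair of points in the closed convex hulls of the two classes, and takes six lemmas. We give a proof of a few lines, which perturbs the hard support vector machine (SVM) solution once and expands a square. It uses no convex hulls, separation theorem or Lagrange multipliers, and it also covers unbounded supports, where a closest pair need not exist. As an application, we obtain the exact worst-case margin after compression.
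\end{abstract}

\section{Introduction}\label{sec:intro}
In compressed learning, a classifier sees a short vector of linear measurements $Qx$ in place of the data point $x$. The idea has served to explain the success of kernel methods \cite{balcan} and to learn from compressively sensed signals without reconstructing them \cite{calderbank}. A basic question is how much of the geometry $Q$ must retain for separable classes to stay separable. McVay, Liu and Narayanan \cite{mcvay} answered it for an entire data-generating distribution: it suffices that $Q$ change the inner products on the support by less than the squared margin. Our purpose is to give a simpler proof of their theorem.

Earlier arguments of this kind work with {\em combinations of data points}. Calderbank, Jafarpour and Schapire \cite{calderbank} expand the SVM solution in the training examples and bound the distortion term by term. Paul et al.\ \cite{paul} compare the dual SVM programs before and after compression, and Moran et al.\ \cite{moran} use the short expansion produced by the perceptron. Bandeira, Mixon and Recht \cite{bandeira} study the Minkowski difference of two convex classes, and Bangachev et al.\ \cite{bangachev} bound norms on the convex hull of finitely many signed points. The only proof we know of the distribution-level theorem is the one in \cite{mcvay}. Following \cite{bennett}, it finds a closest pair in two closed convex hulls, verifies that the bisector of this pair separates the classes, and carries the distortion bound to the pair by Carath\'eodory's theorem and a limit.

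The present proof differs in two respects. First, it never forms a combination of data points. We minimize over the separating hyperplanes themselves, so the minimizer separates the classes and has the best margin by definition, and the distortion bound follows directly from its minimality. Second, it does not need the data to be bounded. The theorem in \cite{mcvay} is stated without that assumption, but its closest-pair lemma uses compactness and can fail otherwise (Appendix~\ref{app:unbounded}).

Section~\ref{sec:main} states the theorem and the one inequality behind it. Section~\ref{sec:margin} applies that inequality to the margin after compression. Section~\ref{sec:proofs} contains the whole proof of the theorem, and depends on neither Section~\ref{sec:margin} nor the appendix.

\section{Problem setup and main results}\label{sec:main}
We work in the setting of \cite{mcvay}. Let $(\mathsf{x},\mathsf{y})$ have distribution $\mu$ on $\mathbb{R}^n\times\{\pm1\}$. Write $\mathcal{Z}$ for the support of $\mu$, that is, the smallest closed set of probability one. Put $\mathcal{X}^{\pm}:=\{x:(x,\pm1)\in\mathcal{Z}\}$, so that $\mathcal{X}:=\mathcal{X}^+\cup\mathcal{X}^-$ is the support of $\mathsf{x}$.

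The distribution $\mu$ is {\em linearly separable} by $(w_0,b_0)\in\mathbb{R}^n\times\mathbb{R}$, with {\em margin} $1/\|w_0\|$, if
\begin{align}
\mathbb{P}\left[\mathsf{y}\left(\langle w_0,\mathsf{x}\rangle+b_0\right)\geq1\right]=1.\label{eq:sep}
\end{align}
It {\em remains linearly separable under the compression of} $Q\in\mathbb{R}^{m\times n}$ if the distribution of $(Q\mathsf{x},\mathsf{y})$ is linearly separable by some pair in $\mathbb{R}^m\times\mathbb{R}$.

\begin{definition}[Inner product preservation \cite{mcvay}]
A matrix $Q$ is {\em $\eta$-inner-product-preserving} over $\mathcal{X}$ if
\begin{align}
\left|\langle Qx,Qx'\rangle-\langle x,x'\rangle\right|\leq\eta\quad\text{for all }x,x'\in\mathcal{X}.\label{eq:ip}
\end{align}
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{mcvay}}]\label{thm:main}
Let $\mu$ be linearly separable by $(w_0,b_0)$, and let $Q\in\mathbb{R}^{m\times n}$ be $\eta$-inner-product-preserving over $\mathcal{X}$ with $\eta<1/\|w_0\|^2$. Then $\mu$ remains linearly separable under the compression of $Q$.
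\end{theorem}

The obstacle is that \eqref{eq:ip} concerns data points and says nothing about $w_0$. For example, let $\mathcal{X}^\pm=\{\pm(1,1)\}$, $w_0=(1,0)$, $b_0=0$ and $Q=(0\;\;\sqrt2)$. There is no distortion at all, yet $Qw_0=0$. As in \cite{mcvay}, we therefore pass to the hyperplane of largest margin.

\begin{definition}[Separator and hard-SVM solution]
A {\em separator} of a set $\mathcal{S}\subseteq\mathbb{R}^n\times\{\pm1\}$ is a pair $(w,b)$ with $y(\langle w,x\rangle+b)\geq1$ for all $(x,y)\in\mathcal{S}$. A {\em hard-SVM solution} is a separator for which $\|w\|$ is minimal.
\end{definition}

The key fact is that a linear functional that is small on the data is also small on the hard-SVM solution. It makes no reference to compression.

\begin{prop}[From the data to the hard-SVM solution]\label{prop:key}
Let $\mathcal{S}\subseteq\mathbb{R}^n\times\{\pm1\}$ be a nonempty set that has a separator. Then: (i) $\mathcal{S}$ has a hard-SVM solution $(w^*,b^*)$; and (ii) if $u\in\mathbb{R}^n$ satisfies $|\langle u,x\rangle|\leq\eta$ for all $(x,y)\in\mathcal{S}$, then
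\begin{align}
|\langle u,w^*\rangle|\leq\eta\|w^*\|^2.\label{eq:key}
\end{align}
\end{prop}

The idea is that subtracting $tu$ from $w^*$ costs each constraint at most $t\eta$, and scaling $(w^*,b^*)$ by $1+t\eta$ pays this back. If \eqref{eq:key} failed, this exchange, made with $u$ or $-u$, would produce a shorter separator. Theorem~\ref{thm:main} follows by taking $u=Q^\top Qx-x$.

For finite $\mathcal{S}$, inequality \eqref{eq:key} is a consequence of the classical dual expansion $w^*=\sum_i\alpha_iy_ix_i$, in which $\alpha_i\geq0$ and $\sum_i\alpha_i=\|w^*\|^2$ \cite{cortes}. First-order variation at a point of minimal norm is also classical, and the use of $(Qw^*,b^*)$ as the compressed classifier is taken from \cite{mcvay}. What we add is the observation that one explicit perturbation gives \eqref{eq:key} for an arbitrary set, so that the dual description of $w^*$ never has to be extended to infinite supports.

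One could instead shorten the proof in \cite{mcvay} by taking a point of minimal norm in the closed convex hull of $\mathcal{X}^+-\mathcal{X}^-$, in the spirit of \cite{bandeira,bangachev}. Like ours, that route needs a minimizer and its first-order condition. It must then also extend the margin bound to the closed hull, extend \eqref{eq:ip} to the closed hull, and recover a normal vector and an offset from the minimizer. None of these three steps occurs in Section~\ref{sec:proofs}.

\section{Bound on the margin after compression}\label{sec:margin}
Proposition~\ref{prop:key} also yields the best possible quantitative form of Theorem~\ref{thm:main}: compression lowers the squared margin by at most $\eta$.

\begin{theorem}\label{thm:margin}
Under the assumptions of Theorem~\ref{thm:main}, the distribution of $(Q\mathsf{x},\mathsf{y})$ is linearly separable by a pair $(\bar w,\bar b)$ with
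\begin{align}
\|\bar w\|^2\leq\frac{\|w_0\|^2}{1-\eta\|w_0\|^2}.\label{eq:margin}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:margin}. The corresponding factor for a finite training set appears in the generalization bound \cite[Theorem~6]{mcvay}, which is stated there without proof.

Both theorems are sharp. Given $\gamma>0$ and $0\leq\eta\leq\gamma^2$, let
\[
z=\left(\sqrt{\gamma^2-\eta},\sqrt{\eta}\right),\qquad \mathcal{X}^\pm=\{\pm z\},\qquad (w_0,b_0)=(z/\gamma^2,0),\qquad Q=(1\;\;0).
\]
The margin is $\gamma$, the distortion is $\eta$, and the compressed points are $\pm\sqrt{\gamma^2-\eta}$. For $\eta<\gamma^2$ the best compressed separator attains \eqref{eq:margin} with equality. For $\eta=\gamma^2$ the two classes collide.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Proposition~\ref{prop:key}}\label{pf:prop-key}
(i) If only one label $y$ occurs in $\mathcal{S}$, take $(w^*,b^*)=(0,y)$. Otherwise fix $(x^+,+1)$ and $(x^-,-1)$ in $\mathcal{S}$. Every separator satisfies
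\begin{align}
1-\langle w,x^+\rangle\leq b\leq-1-\langle w,x^-\rangle,\label{eq:offset}
\end{align}
so $b$ is bounded when $w$ is. The separators with $\|w\|\leq r$ thus form a closed and bounded set, nonempty for large $r$, and $\|w\|$ attains its minimum on it.

(ii) For $t>0$, let $w_t:=(1+t\eta)w^*-tu$ and $b_t:=(1+t\eta)b^*$. This pair is a separator, because
\[
y\left(\langle w_t,x\rangle+b_t\right)\geq(1+t\eta)-t|\langle u,x\rangle|\geq1\quad\text{for all }(x,y)\in\mathcal{S}.
\]
By the minimality of $\|w^*\|$,
\[
0\leq\|w_t\|^2-\|w^*\|^2=2t\left(\eta\|w^*\|^2-\langle u,w^*\rangle\right)+t^2\|\eta w^*-u\|^2.
\]
Dividing by $t$ and letting $t\downarrow0$ gives $\langle u,w^*\rangle\leq\eta\|w^*\|^2$. The same holds for $-u$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:thm-main}
The inequality in \eqref{eq:sep} defines a closed set of probability one, so $(w_0,b_0)$ is a separator of $\mathcal{Z}$. Let $(w^*,b^*)$ be a hard-SVM solution for $\mathcal{Z}$. Fix $(x,y)\in\mathcal{Z}$ and put $u:=Q^\top Qx-x$. By \eqref{eq:ip}, $|\langle u,x'\rangle|\leq\eta$ for all $x'\in\mathcal{X}$, so Proposition~\ref{prop:key} gives
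\[
y\left(\langle Qw^*,Qx\rangle+b^*\right)=y\left(\langle w^*,x\rangle+b^*\right)+y\langle u,w^*\rangle\geq1-\eta\|w^*\|^2=:c.
\]
Since $c\geq1-\eta\|w_0\|^2>0$ and $\mu(\mathcal{Z})=1$, the distribution of $(Q\mathsf{x},\mathsf{y})$ is linearly separable by $(Qw^*/c,\,b^*/c)$. \hfill$\blacksquare$

\appendix

\section{Appendix}
\subsection{An unbounded support with no closest pair}\label{app:unbounded}
Let $\mathsf{s}$ be exponentially distributed, let $\mathsf{y}$ be an independent uniform sign, and put $\mathsf{x}=(\mathsf{s},\mathsf{y}(1+e^{-\mathsf{s}}))$. The assumptions of Theorem~\ref{thm:main} hold with $w_0=(0,1)$, $b_0=0$, $Q=I$ and $\eta=0$. The closed convex hull of $\mathcal{X}^\pm$ lies in the closed convex set $\{(s,r):\pm r\geq1+e^{-s}\}$. Any two points, one from each closed hull, are therefore more than $2$ apart, while the distance between $\mathcal{X}^+$ and $\mathcal{X}^-$ is $2$. So the closest pair asserted in \cite[Lemma~3]{mcvay} does not exist for this distribution. The proof in Section~\ref{sec:proofs} is unaffected, since it applies compactness to separators rather than to data points.

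\subsection{Proof of Theorem~\ref{thm:margin}}\label{app:margin}
If only one label occurs, take $\bar w=0$. Assume from now on that both occur.

Suppose first that $Q$ is injective, so that $Q^\top$ is onto. Write $w_0=Q^\top a_0$. Then $(a_0,b_0)$ is a separator of $\mathcal{S}:=\{(Qx,y):(x,y)\in\mathcal{Z}\}$. Let $(\bar w,\bar b)$ be a hard-SVM solution for $\mathcal{S}$, and let $N:=\|\bar w\|^2>0$. Projecting $\bar w$ orthogonally onto the range of $Q$ preserves every constraint, so minimality forces $\bar w=Qv$ for some $v$. The segment from $(\bar w,\bar b)$ to $(a_0,b_0)$ consists of separators, so minimality also gives $\langle a_0-\bar w,\bar w\rangle\geq0$, that is, $N\leq\langle w_0,v\rangle$.

Every $u\in\mathbb{R}^n$ has the form $Q^\top a$, and Proposition~\ref{prop:key}, applied to $\mathcal{S}$ and $a$, gives
\[
|\langle u,v\rangle|=|\langle a,\bar w\rangle|\leq N\sup_{x\in\mathcal{X}}|\langle a,Qx\rangle|=N\sup_{x\in\mathcal{X}}|\langle u,x\rangle|.
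\]
Let $E:=Q^\top Q-I$, which is symmetric. The choice $u=Ex$ shows that $|\langle Ev,x\rangle|\leq\eta N$ for all $x\in\mathcal{X}$. The choice $u=Ev$ then shows that $\left|N-\|v\|^2\right|=|\langle Ev,v\rangle|\leq\eta N^2$. By the Cauchy--Schwarz inequality,
\[
N^2\leq\|w_0\|^2\|v\|^2\leq\|w_0\|^2\left(N+\eta N^2\right),
\]
which rearranges to \eqref{eq:margin}.

For general $Q$ and $0<s<1$, the map $Q_sx:=(\sqrt{1-s}\,Qx,\sqrt{s}\,x)$ is injective and has distortion at most $(1-s)\eta\leq\eta$. Hence $\{(Q_sx,y):(x,y)\in\mathcal{Z}\}$ has a separator $((p_s,q_s),b_s)$ whose normal vector $(p_s,q_s)\in\mathbb{R}^m\times\mathbb{R}^n$ obeys \eqref{eq:margin}. The offsets $b_s$ are bounded, by \eqref{eq:offset}. Along some sequence $s\downarrow0$, the pairs $(p_s,b_s)$ therefore converge to a pair $(\bar w,\bar b)$ that obeys \eqref{eq:margin}, while $\sqrt{s}\,q_s\to0$. Passing to the limit in each constraint gives $y(\langle\bar w,Qx\rangle+\bar b)\geq1$ for all $(x,y)\in\mathcal{Z}$. \hfill$\blacksquare$

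\end{document}
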